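\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}[section]
\newtheorem{observation}{Observation}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ti}{T_{\infty}}

\begin{document}

\title{Resource Oblivious Work Stealing with True and False Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the cost of write sharing in fork-join programs, true as well as false, without restricting where or how often a program writes. It does so by means of a runtime system that buffers writes in extra memory, and that knows neither the cache size $M$, the block size $B$, nor the miss cost $b$.

The machine has $p$ private LRU caches kept coherent by invalidation. Writes to a block are served in adversarial order, while reads do not delay one another. Programs may have races among reads and writes, which are resolved in a location consistent manner. They may also perform concurrent commutative updates such as $x\leftarrow x+v$, provided these return no value and race only with updates of the same kind. Suppose the number of enclosing stack frames used by any task is at most a small constant times $M/B$. Then a program with work $W$, span $\Ti$, and sequential cache complexity $Q$ (on a cache smaller by a constant factor) runs in expected time
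\[
O\!\left(\frac{W+bQ}{p}+b\,\Ti\left(\frac MB+B\log^4(pB)\right)\right).
\]
For $M\ge B^2\log^4(pB)$, this is the standard work stealing bound, in which coherence is not charged for at all. We also show that for a runtime oblivious to $B$ and $b$, the factor $B$ in the last term cannot be replaced by $B^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

Work stealing is the usual way to run a fork-join program on a multicore. Under randomized work stealing (RWS), a program of span $\Ti$ undergoes $O(p\Ti)$ steals in expectation~\cite{BL99}, and each steal causes $O(M/B)$ additional cache misses~\cite{B96a,ABB02}. If the program performs $W$ operations and incurs $Q$ misses when run sequentially, and if misses and steals take $\Theta(b)$ time, the expected running time is
\begin{equation}\label{eq:standard}
O\!\left(\frac{W+bQ}{p}+b\,\Ti\frac MB\right).
\end{equation}
The cache overhead has since been bounded more sharply for many specific algorithms~\cite{FS06,CR17,GNS21}.

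Bound~(\ref{eq:standard}) omits the price of coherence. A write to a block invalidates all other cached copies of it, and the resulting \emph{block misses} can delay every processor that uses the block. This happens whether the processors use the same word (true sharing) or different words (false sharing).

Cole and Ramachandran~\cite{CR11a,CR11b} brought block misses into the analysis of work stealing. They obtain a cost of $O(B)$ misses per steal for algorithms designed with this cost in mind: each writable variable is accessed $O(1)$ times, a task shares $O(1)$ writable blocks with other tasks, and the recursion and its space usage have a prescribed form. They suggest that some such restrictions are needed. As long as every variable stays in its place, this is so. For instance, $n$ parallel increments of one counter have span $O(\log n)$, but they take $\Omega(n)$ time under every scheduler if writes to a block are performed one per time unit.

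In this paper we show that these restrictions can be dropped if the runtime system is allowed to buffer writes. Our runtime preserves the work and the cache complexity of a program to within constant factors, apart from an additive term proportional to the span. It handles arbitrary write patterns, races among reads and writes, and concurrent commutative updates, including the priority writes used in internally deterministic algorithms~\cite{BFGS12}. It runs on an ordinary invalidation-based machine with no fairness guarantee. It is also resource oblivious in the sense of~\cite{CR11b}: the only machine parameter it uses is $p$. We know of no previously published bound of the form~(\ref{eq:standard}) that accounts for write contention in such programs.

Buffering writes is an old idea. The BACKER protocol~\cite{B96a} lets cached copies diverge and reconciles them later. It manages the caches itself, and its time analysis assumes that accesses to the backing store are random and independent~\cite{B96b}. CoreDet~\cite{CoreDet} and Dthreads~\cite{LCB11} alternate between private execution and commits, and the latter uses this to remove false sharing in practice. Commutative updates are privatized by Cilk's reducers~\cite{FHLL09}, and in hardware by Coup~\cite{ZHS15} and CCache~\cite{BTL17}. In a model without caches, Bender et al.~\cite{Ben26} recently gave linearizable registers with $O(\log p)$ latency under write contention and a stochastic scheduler. That is a stronger semantics than ours, with a logarithmic overhead per operation.

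Our main contribution is a way to commit the buffers. It has constant factor overhead in both operations and misses for every block size at once, however the buffered writes overlap. We also show that $O(\Ti)$ commits suffice.

Our result does not concern plain RWS. For the algorithms of~\cite{CR11a}, the bounds proved there need no buffering, hold with high probability, and can be better than ours by logarithmic factors in the span term. We do not cover locks or atomic operations that return a value, and programs with races receive location consistency rather than sequential consistency.

\section{Computation Model}\label{sec:model}

A computation is a series-parallel dag $D$, built by sequencing and by binary fork-join. A node performs $O(1)$ instructions and makes $O(1)$ accesses, to distinct one-word variables. Two nodes are \emph{parallel} if neither precedes the other. Each branch of a fork is a \emph{task}. The \emph{sequential order} of $D$ executes every left branch before the corresponding right branch.

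Each procedure call keeps its variables in a contiguous \emph{segment} on an execution stack. The inputs and outputs lie in the segment of the root. A fork writes an $O(1)$ size \emph{fork record} in its segment, holding the arguments of the right task, the continuation, and a join flag. The first node of the right task reads this record. A program accesses only segments of enclosing calls, initializes local variables before using them, and does not inspect the addresses of its segments.

An access is a read, a write, or an \emph{update} $x\leftarrow x\oplus v$. Here $\oplus$ is a commutative and associative constant time operation on words. An update is atomic and returns nothing. We place one condition on races.

\begin{property}\label{prop:update}
In every execution, partial or complete, an access to $x$ that is parallel to an update of $x$ is itself an update, with the same operation.
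\end{property}

\begin{definition}[cf.~\cite{FL98}]
An execution is \emph{location consistent} if for each variable $x$ there is a topological order of $D$ such that performing the accesses to $x$ in this order yields the values that were read from $x$, and its final value.
\end{definition}

Call a program \emph{determinate} if no write is ever parallel to another access to the same variable. Then every modification of $x$ is ordered with respect to every read of $x$, and unordered modifications commute. So a location consistent execution of a determinate program has the same dag and the same results as the sequential execution. Race-free programs are determinate.

\subsection{Cache and Block Misses}

There are $p\ge4$ processors and an unbounded shared memory. Memory is divided into aligned blocks of $B$ words, where $B$ is a power of 2. Each processor has a fully associative LRU cache of $M$ words. In addition to the usual word operations, it can draw a random integer and perform an atomic swap, which counts as a write. A word can hold an address together with a counter.

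A read is a hit if the processor has a valid copy of the block, and a write is a hit if it has an exclusive copy. Every other access is a \emph{miss}, so this term covers both cache misses and block misses. A write invalidates all other copies, and a read by another processor ends exclusivity.

An instruction that does not miss takes at most one time unit. A miss takes at most $b(1+x)$ time units, where $b\ge1$, and $x$ is the number of writes by other processors to the same block that take effect while the miss waits. Within these limits, an adversary who sees all past random choices decides the timing. Thus, as in~\cite{CR11a}, only writes create contention, and a processor can be passed over indefinitely. The running time is the time at which the last processor halts.

We use a weak form of the Space Allocation Property of~\cite{CR11a}.

\begin{property}\label{prop:alloc}
The runtime can obtain $O(p)$ zero-initialized regions of memory that share no blocks with each other or with the execution stacks.
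\end{property}

\subsection{The Main Results}

Let $c_0$ be a sufficiently large constant, and let $m=\lfloor M/(c_0B)\rfloor$. Let $W$ be the number of nodes of $D$, and $\Ti$ the number on a longest path. Let $d\ge1$ bound the number of segments declared outside a task that the task accesses. Thus $d=O(1)$ if all shared data is global, or if each task works on $O(1)$ arrays passed to it.

\begin{definition}
List the accesses of $D$ in sequential order, with the addresses they would have on a single stack. Cut this list into at most $S$ consecutive pieces, and run each piece on an initially empty ideal cache of $m$ blocks. $Q(S)$ is the largest total number of misses that can result.
\end{definition}

$Q=Q(1)$ is the sequential cache complexity. Also $Q(S)\le Q+Sm$, since each piece can begin by loading the cache contents of the sequential execution. Cutting the sequential order in this way is how~\cite{B96a,FS06} bound the cost of $O(S)$ steals in the absence of block misses.

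If the program is not determinate, $D$ may depend on the execution. Then $W$, $\Ti$, $d$ and $Q(S)$ denote maxima over the location consistent executions on the given input, which we assume have bounded length. Logarithms are to base 2, and
\[
\Delta=(B+\log^2p)\log^2(pB).
\]

\begin{theorem}\label{thm:main}
There is a randomized runtime system, given $p$ but not $M$, $B$ or $b$, with the following guarantee. Suppose Properties~\ref{prop:update} and~\ref{prop:alloc} hold and $d\le m$. Then the execution is location consistent and has $O(p\Ti)$ steals. For some $S=O(p\Ti)$ and for every adversary, the expected number of misses, including those of the runtime, is $O(Q(S)+p\Ti(\Delta+d))$, and the expected running time is
\[
O\!\left(\frac{W+b\,Q(S)}{p}+b\,\Ti(\Delta+d)\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same conditions, the expected number of misses is $O(Q+p\Ti(M/B+\Delta))$, and the expected running time is $O((W+bQ)/p+b\Ti(M/B+\Delta))$. If $M\ge B\Delta$, this is bound~\emph{(\ref{eq:standard})}.
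\end{corollary}

The proof is in four parts.

\medskip\noindent
1. The runtime (Section~\ref{sec:runtime}). It works in bulk-synchronous rounds~\cite{Val90}. Processors run on private buffers until a constant fraction of them have stopped, a trigger also used for load balancing on SIMD machines~\cite{KK94}. Then all buffers are committed, and steals take place.

\medskip\noindent
2. A bound on the cost of running on the buffers (Section~\ref{sec:cache}).

\medskip\noindent
3. A bound on the cost of a commit (Section~\ref{sec:commit}). This is the main difficulty. Writing the buffers back directly recreates the block misses, and comparison sorting their contents loses a logarithmic factor. We route the buffered writes in \emph{chunks} of $k$ addresses and combine them chunk by chunk. We then write them out in larger units, whose size depends on the total amount of data. The overhead is about $\max\{k,B\}$ misses per processor, up to logarithmic factors.

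\medskip\noindent
4. A bound on the number of rounds and on their total overhead (Section~\ref{sec:analysis}). The runtime doubles $k$ when many chunks were modified, and halves it otherwise. It never learns whether $k\ge B$. But if $k\ge B$, then modifying many chunks entails many cache misses, and these pay for the overhead.

\medskip
The basic runtime gives each processor a buffer as large as the program's address range. Theorem~\ref{thm:space} reduces this space. Section~\ref{sec:lower} shows that the dependence of $\Delta$ on $B$ is nearly optimal, and Section~\ref{sec:alg} gives applications.

\section{The Runtime System}\label{sec:runtime}

Let $P$ be the largest power of 2 that is at most $p/2$. There are $P$ \emph{workers}. They are the leaves of a complete binary tree whose internal nodes are $P-1$ other processors, the \emph{helpers}. The root task and each stolen task have their own execution stacks, which together form the \emph{program memory}. Each worker has a task queue, stored as an array in a region of its own. Records of the runtime carry a stamp identifying the use for which they were written, so its arrays never need to be cleared.

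Let $k_0$ be the least power of 2 that is at least $\log^2P$. Each round has a parameter $k\ge k_0$, a power of 2. Initially $k=k_0$, one worker holds the root task, and the others are idle. A \emph{chunk} is an aligned range of $k$ addresses in program memory. We set
\[
\lambda=\log(Pk),\qquad L=k\lambda^2,\qquad \kappa=\max\{1,B/k\},\qquad \Lambda=\kappa L=\max\{k,B\}\lambda^2 .
\]
Note that $\lambda^2=O(k)$. The quantities $\kappa$ and $\Lambda$ appear only in the analysis. A round has three phases, separated by barriers.

\paragraph{The compute phase}
Each worker that is not idle executes its thread in sequential order. At a fork it pushes the right task on the bottom of its queue, and on completing the left task it pops the right task, if that is still there. It executes at least one node, and it stops as soon as one of the following holds.
\begin{description}
\item[i.] It has completed a stolen task, or a left task whose sibling was stolen.
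\item[ii.] It has modified at least $L$ chunks in this round. We then call it \emph{full}.
\item[iii.] It has received the halt signal, for which it checks after every node.
\end{description}
Idle workers stop at once. The halt signal is sent when $3P/4$ workers have stopped. The nodes a worker executes in one round form its \emph{fragment}. They are consecutive in the sequential order.

Program memory is not written in this phase. Instead, each worker has a \emph{shadow} array, with one record for each address $x$. The record may hold an \emph{entry}, which is either ``assign $v$'' or ``update by $\oplus v$''. There are no entries at the start of a round. A read returns the value of $x$ in program memory, with the worker's entry applied if there is one. A write creates an assignment. An update creates an update entry if there is no entry, and is combined with an existing update entry that has the same operation. In the remaining cases, it is performed as a read followed by a write.

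A worker's entries in one chunk form a \emph{job}. They are linked through the shadow records, in reverse order of first modification. The head and length of this list are kept in the shadow record of the chunk's first address. When a job is created, the name of its chunk is appended to an array. A worker has $O(L)$ jobs, each with at most $k$ entries.

\paragraph{The commit phase}
The entries for each address are combined, and the result is applied to program memory. Updates are combined using their operation. Of several assignments, any one is kept. Section~\ref{sec:commit} gives the implementation.

\paragraph{The scheduling phase}
Each worker satisfying (i) sets the flag of the corresponding join with a swap. If the flag was already set, the worker \emph{resumes} the computation at the join, on the stack holding the fork record. Otherwise it becomes idle. If at least $P/2$ workers are now idle, the round is a \emph{steal round}, and the top task of every nonempty queue is given to a distinct idle worker. There are no other steals. Finally, if at least $P/8$ workers were full, the round is called \emph{full} and $k$ is doubled. Otherwise $k$ becomes $\max\{k/2,k_0\}$.

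\begin{lemma}\label{lem:correct}
The execution is location consistent.
\end{lemma}
\begin{proof}
Every predecessor of a node is executed in an earlier round or in the same fragment. So nodes in different fragments of a round are parallel, and listing the rounds in order, with any interleaving of the fragments in each round, gives a topological order. At most one worker runs on a given stack in a round. The segments on that stack which other workers can access belong to calls that cannot return in this round. Hence an address used by two fragments denotes the same variable in both.

Fix an address $x$ and a round. If only one fragment accesses $x$, its shadow simulates these accesses in order. Suppose instead that several fragments access $x$, and that one of them updates it with $\oplus$. By Property~\ref{prop:update}, all accesses to $x$ in the other fragments are $\oplus$-updates, and hence so are all those in the first. Then every interleaving yields the committed value.

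In the remaining case there are only reads and writes. List first the part of each fragment that precedes its first write to $x$. Then list the remaining parts one after another, ending with the one whose assignment is kept. This order yields the values read and the value committed.

The same argument applies to initial portions of the fragments. So, by induction on the number of nodes executed, Property~\ref{prop:update} has been applied only to location consistent executions.
\end{proof}

\begin{lemma}\label{lem:sync}
A barrier, together with a sum or prefix sum over the workers, costs $O(P)$ misses and ends $O(b\log P)$ time after the last worker arrives. The halt signal costs $O(P\log P)$ misses, and it reaches all workers within $O(b\log P)$ time of the moment when $3P/4$ have stopped.
\end{lemma}
\begin{proof}
Each direction of each tree edge has a message word and an acknowledgement word, in separate regions. A message is sent only after the previous one has been acknowledged. So an access to one of these words waits for at most one write, and polling causes $O(1)$ misses per message. The first claim follows by passing up and down the tree.

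For the second claim, a worker reports to its parent when it stops. Each helper polls its edges in turn. It forwards the count for its subtree whenever this has changed and its last message has been acknowledged. A polling cycle takes $O(b)$ time, so a report rises one level in $O(b)$ time. Each report causes at most $\log P$ messages. The root broadcasts the signal once its count reaches $3P/4$.
\end{proof}

\section{Bounding the Cache Misses}\label{sec:cache}

A \emph{step} is the period between two barriers. The \emph{delay} of a worker in a step is the number of its misses plus the number of writes for which these misses wait. Its time in the step is at most its instruction count plus $b$ times its delay. A block is \emph{contended} in a step if it is written, and at least two processors access it.

\begin{observation}\label{obs:delay}
\emph{(a)} Over an interval in which a worker touches at most $M/B$ blocks, each uncontended block adds at most $2$ to its delay.

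\emph{(b)} A contended block adds at most the number of the worker's own accesses to it, plus the number of writes to it by other processors in the step.
\end{observation}

For (a), LRU does not evict the block during the interval, so there is at most one miss to fetch it and one to make it exclusive. For (b), the waiting periods of a worker are disjoint, so no write is counted twice.

We measure locality by a version of the phase partition used in the analysis of paging~\cite{ST85}.

\begin{definition}
Let $\sigma$ be a sequence of addresses. Divide it into consecutive intervals that each touch at most $6m$ blocks, and sum the numbers of blocks touched by the intervals. The least possible sum is $q(\sigma)$.
\end{definition}

\begin{observation}\label{obs:q}
\emph{(a)} $q$ is unchanged by reversal and is subadditive under concatenation.

\emph{(b)} If $\sigma_1,\dots,\sigma_t$ are subsequences of $\sigma$, no two of which touch a common block, then $\sum_jq(\sigma_j)\le q(\sigma)$.

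\emph{(c)} $q(\sigma)$ is at most $|\sigma|$, and at least the number of blocks $\sigma$ touches. It equals the latter if the accesses to each block are consecutive.
\end{observation}

Part (b) follows by restricting an optimal division of $\sigma$ to each $\sigma_j$. The other parts are immediate.

We say that a routine \emph{follows} $\sigma$ if, for each address $x$ of $\sigma$ in turn, it accesses $O(1)$ constant size records, each of one of two kinds. The first kind is at index $\lfloor x/u\rfloor$, up to a fixed offset, in one of $O(1)$ arrays, where $u$ is a power of 2 fixed for the array. The second kind is at the head of one of $O(1)$ sequential scans, each of which advances by at most one record for each distinct address.

\begin{lemma}\label{lem:follow}
A routine that follows $\sigma$ has delay $O(q(\sigma))$ on uncontended blocks.
\end{lemma}
\begin{proof}
Take an optimal division of $\sigma$, and an interval touching $n\le6m$ blocks. Each block of addresses maps to $O(1)$ blocks in each array. The interval has at most $nB$ distinct addresses, so each scan covers $O(n)$ blocks. The routine thus touches $O(n)$ blocks, and this is at most $M/B$ for $c_0$ large enough. Apply Observation~\ref{obs:delay}(a).
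\end{proof}

In a given round, let $w_i$ be the number of nodes in the fragment of worker $i$, and let $q_i$ be the value of $q$ on the sequence of program memory addresses it accesses. Let $\bar w=\sum_iw_i/P$ and $\bar q=\sum_iq_i/P$.

\begin{lemma}\label{lem:compute}
The compute phase takes $O(\bar w+b\bar q+b\log P)$ time and has $O(P\bar q+P\log P)$ misses.
\end{lemma}
\begin{proof}
Apart from the words in Lemma~\ref{lem:sync}, no block is contended. Apart from its task queue, a worker follows its address sequence. Consider an interval of this sequence that touches $n$ blocks, in which the queue length ranges from $\ell_1$ to $\ell_2$. When the length is $\ell_2$, the last $\ell_2-\ell_1$ tasks have fork records at distinct addresses. All but $O(1)$ of these records are written in the interval if the minimum length comes first, and are read in it otherwise. Hence $\ell_2-\ell_1=O(nB)$, and the queue adds only $O(n)$ blocks to the count in Lemma~\ref{lem:follow}. So worker $i$ has delay $O(q_i+1)$, and it runs for time $t_i=O(w_i+bq_i+b)$.

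From the time all workers have started until $3P/4$ have stopped, more than $P/4$ are running. This period therefore has length at most $4\sum_it_i/P$. By Lemma~\ref{lem:sync}, the rest of the phase takes $O(b\log P)$ time, since a single node takes $O(b)$ time.
\end{proof}

\begin{lemma}\label{lem:fragments}
If the execution has $S$ nonempty fragments, their values $q_i$ sum to $O(Q(S)+Sd)$.
\end{lemma}
\begin{proof}
Consider a fragment, first with its single-stack addresses. Let $C$ be its number of misses on an initially empty ideal cache of $m$ blocks. Divide it greedily into maximal intervals touching at most $2m$ blocks, and let interval $j$ touch $n_j$ blocks. The first interval costs at least $n_1$ misses. Every interval but the last has $n_j=2m$ and costs at least $m$ misses. Hence $\sum_jn_j\le4C$.

The fragment runs on the stack of one task $\tau$, which is either stolen or the root. The segments it accesses that are declared within $\tau$ lie on this stack, at their single-stack addresses shifted by a common amount. Each of the at most $d$ other segments it accesses has its own shift. These $d+1$ disjoint address ranges cut $n_j$ blocks into at most $n_j+d$ pieces, and each piece is shifted into at most two blocks. So interval $j$ touches at most $2(n_j+d)\le6m$ blocks of program memory. As $d\le n_j$ for all but the last interval, $q_i=O(C+d)$. Finally, the fragments partition the sequential order, so the values $C$ sum to at most $Q(S)$.
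\end{proof}

\section{Bounding Block Misses}\label{sec:commit}

We now implement the commit phase. Fix a round. All expectations are conditioned on the history up to the end of its compute phase. The instruction count and the delay of a step are the respective maxima over the workers.

\begin{definition}
A procedure is \emph{cheap} if it has $O(k\lambda)$ steps, whose instruction counts have expected sum $O(\bar w+\Lambda)$ and whose delays have expected sum $O(\bar q+\Lambda)$.
\end{definition}

By Lemma~\ref{lem:sync}, a cheap procedure, including its barriers, takes expected time $O(\bar w+b\bar q+b\Lambda)$ and has $O(P(\bar q+\Lambda))$ expected misses.

We apply $q$ to a list of entries by way of their addresses. Let $N$ be the total number of entries in all the jobs $J$. Then
\begin{equation}\label{eq:facts}
N=O(P\bar w),\qquad N/B\le P\bar q,\qquad N=O(PLk),\qquad \sum_Jq(J)\le P\bar q+O(PL).
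\end{equation}
The second bound holds because a worker's entries have distinct addresses. For the last, if $k\ge B$, a worker's jobs are reversed subsequences of its accesses on disjoint sets of blocks, and Observation~\ref{obs:q} applies. If $k<B$, each job lies in one block, so $q(J)=1$.

A \emph{table} is a shared array of constant size records of which only every $k$th is used. A block overlaps $O(\kappa)$ used records. Thus if each record is written $O(1)$ times in a step, each access to the table has delay $O(\kappa)$, and $O(L)$ such accesses per worker are cheap. Except where we say otherwise, a worker writes only to regions of its own that no other worker reads in the same step.

We use two standard inequalities. If $X$ is a sum of independent variables in $[0,A]$, and $X_1,\dots,X_P$ are arbitrary random variables, then
\begin{equation}\label{eq:mgf}
\E\,e^{X/A}\le e^{2\E X/A}\qquad\text{and}\qquad \E\max_iX_i\le\ln\sum_i\E\,e^{X_i}.
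\end{equation}
The first follows from $e^z\le1+2z$ on $[0,1]$, and the second from Jensen's inequality.

\subsection{Merging, Grouping and Dealing}

Our first tool combines lists. Its output need not be sorted, but it can be traversed about as cheaply as the whole chunk can be scanned, whatever the value of $B$.

\begin{lemma}[Merging]\label{lem:merge}
Let $\sigma_1,\dots,\sigma_t$ be jobs, or outputs of earlier merges, all in one chunk. One worker can combine them into an array $\pi$, called a \emph{packet}, with one entry for each address that occurs. This takes $O(\sum_j|\sigma_j|)$ instructions and $O(\sum_jq(\sigma_j))$ delay. Further,
\[
q(\pi)\le\min\Big\{\sum_jq(\sigma_j),\ \lceil k/B\rceil\Big\}.
\]
\end{lemma}
\begin{proof}
Traverse the lists, combining their entries in a scratch array of $k$ records indexed by address. Record the distinct addresses in order of first appearance. This sequence $\sigma$ has $q(\sigma)\le\sum_jq(\sigma_j)$.

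Let $w=|\sigma|$, and let $u$ be the largest power of 2 that is at most $k/w$. Divide the chunk into $k/u<2w$ buckets of $u$ addresses. Traverse $\sigma$ and push each address on a list for its bucket, with the links kept in the scratch array. Scan the bucket heads to collect the nonempty ones. Then copy out their lists, in increasing order of bucket, to form $\pi$.

If $u\ge B$, the buckets are reversed subsequences of $\sigma$ on disjoint sets of blocks. So $q(\pi)\le q(\sigma)$, and also $q(\pi)\le w\le k/u\le k/B$. If $u<B$, the entries of each block are consecutive in $\pi$. Then $q(\pi)$ is the number of blocks touched, which is at most $q(\sigma)$ and at most $\lceil k/B\rceil$.

Initializing and scanning the heads has delay $O(1+w/B)=O(q(\sigma))$. Every other pass follows one of the $\sigma_j$, $\sigma$ or $\pi$, so Lemma~\ref{lem:follow} bounds its delay.
\end{proof}

For the next two lemmas, each worker holds an array of $O(L)$ constant size \emph{items}. Each item has a \emph{target}, which is a record in a table. The items with a common target form a \emph{group}.

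\begin{lemma}[Grouping]\label{lem:group}
There is a procedure that links each group into a list headed at its target, and designates one item of each group as its leader. It is cheap if every group has $O(k\lambda)$ items.
\end{lemma}
\begin{proof}
There are $k\lambda$ steps. Each item is assigned to a uniformly random step, independently. In that step, its worker swaps a pointer to the item into the target, and stores the old pointer in the item. The item that finds the target empty is the leader.

Fix a step and a worker. Let $Y$ be the number of its items in the step, so that $\E Y=O(\lambda)$. Let $X$ be the number of swaps by other workers, in this step, on the blocks that hold the targets of these $Y$ items. By Observation~\ref{obs:delay}, the worker's delay is $O(1+Y+X)$, whatever the timing. A block holds the targets of $O(\kappa k\lambda)$ items. So, given the worker's own choices, $X$ is a sum of independent indicators with mean at most $a\kappa Y$, for a constant $a$. By~(\ref{eq:mgf}), and since $Y$ is binomial,
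\[
\E\,e^{Y+X/\kappa}\le\E\,e^{(1+2a)Y}=e^{O(\lambda)}.
\]
Thus the expected maximum of $Y+X/\kappa$ over the workers is $O(\lambda)$. Each step has expected instruction count and delay $O(\kappa\lambda)$, for a total of $O(\Lambda)$.
\end{proof}

The cost of processing a group depends on $B$ and $M$, so the runtime cannot compute it. We therefore use an assignment that balances any weights.

\begin{lemma}[Dealing]\label{lem:deal}
After grouping, a cheap procedure assigns each group to one worker, with $O(L)$ groups per worker. For any weights $a_g\in[0,A]$ on the groups that are fixed beforehand, the largest total weight assigned to a worker has expectation $O(\sum_ga_g/P+A\lambda)$.
\end{lemma}
\begin{proof}
For each of the $O(L)$ array positions $j$, one worker draws and publishes an independent uniform $\rho_j\in\{0,\dots,P-1\}$. Worker $i$ inspects position $j$ in the array of worker $(i+\rho_j)\bmod P$. If it finds a leader, it takes that group. Each position of each array is inspected exactly once. The weight taken by a worker is a sum of independent terms in $[0,A]$, one for each $j$, with mean $\sum_ga_g/P$. Apply~(\ref{eq:mgf}).
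\end{proof}

\subsection{The Commit Algorithm}

Under true sharing, a chunk can have as many as $Pk$ entries, which is too many for one group. We find such chunks by sampling, as in parallel integer sorting and semisorting~\cite{RR89,GMR96,GSSB15}, and divide their jobs among several groups. There are four stages.

\medskip\noindent
{\bf Stage 1: Sample.} Mark each job $J$ independently with probability $|J|/k$. Sort the chunk names of the $Z$ marked jobs, so that each worker holds a consecutive range of at most $n=\lceil Z/P\rceil$ positions in the sorted order. We call these positions \emph{cells}. For each chunk that has cells, write its first and last cell in a table indexed by chunk.

\medskip\noindent
{\bf Stage 2: Merge.} Each job looks up its chunk. If the chunk has cells, the job's target is a uniformly random one of them, in a table indexed by cell. Otherwise its target is the chunk. Group the jobs, deal the groups, and merge each group into a packet. If the target is a cell, store a pointer to the packet with the cell. Otherwise, declare the packet \emph{final}.

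\medskip\noindent
{\bf Stage 3: Combine cells.} Each worker merges the packets of its cells, chunk by chunk. All but the first and last of the resulting packets are final. The others are combined along a binary tree, in $\log P$ steps. When two adjacent ranges of workers are united, the first worker of the union takes their remaining packets, of which there are at most four, and merges those in the same chunk. It declares all but the first and last to be final. At the root these two are final as well. Each modified chunk now has exactly one final packet.

\medskip\noindent
{\bf Stage 4: Write.} Compute $N$, and let $G$ be the least power of 2 with $G\ge\max\{k,N/(P\lambda)\}$. A \emph{zone} is an aligned range of $G$ addresses. Group the final packets by zone, and deal the groups. Each worker applies the packets it receives to program memory.

\begin{lemma}\label{lem:commit}
The commit algorithm is cheap.
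\end{lemma}
\begin{proof}
We use~(\ref{eq:facts}) throughout.

\medskip\noindent
\emph{Stage 1.} We have $n=O(L)$ and $\E n\le N/(Pk)+1$. After a prefix sum, each worker copies its marked names to consecutive positions of a shared array. At most two of the blocks it writes are contended, and each receives at most $B$ writes, so its delay is $O(L+B)$.

Each worker then takes $n$ names, padded if necessary, and merge sorts them. The workers finish with a bitonic network in which each comparator merges and splits two runs~\cite{Bat68,BS78}. In all, each worker makes $O(\lambda^2)$ sequential passes over $O(n)$ names. As $\lambda^2=O(k)$, the expected instruction count is $O(N/P+k)$, and the expected delay is $O(N/(PB)+k)$. Recording the first and last cells takes $O(L)$ table accesses per worker.

\medskip\noindent
\emph{Stage 2.} Let $a$ be a large constant. We first show that, with high probability, every group has at most $ak\lambda$ entries. Consider a chunk with $\mu k$ entries. If $\mu\le a\lambda$ there is nothing to prove. Otherwise, its number of cells is a sum of independent indicators with mean $\mu$, and so is below $\mu/2$ with probability at most $e^{-a\lambda/8}$. If it is at least $\mu/2$, the number of entries sent to a given cell is a sum of independent terms in $[0,k]$ with mean at most $2k$. By~(\ref{eq:mgf}), this number exceeds $ak\lambda$ with probability at most $e^{4-a\lambda}$.

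There are $O(PL)=2^{O(\lambda)}$ modified chunks and cells. Also, the stage always performs at most a fixed polynomial in $Pk=2^\lambda$ instructions, and by Observation~\ref{obs:delay}(b) its delay is bounded similarly. So for $a$ large enough, the failure event contributes $O(1)$ to the expected costs.

If there is no failure, Lemma~\ref{lem:group} shows that grouping is cheap. By Lemma~\ref{lem:merge}, merging a group takes $O(\sum|J|)$ instructions and $O(\sum q(J))$ delay, where the sums are over its jobs. Both are $O(k\lambda)$. Use these bounds as weights in Lemma~\ref{lem:deal}. The expected instruction count is then $O(N/P+L)$, and the expected delay is $O(\bar q+L)$. The table accesses add $O(\Lambda)$.

\medskip\noindent
\emph{Stage 3.} By Lemma~\ref{lem:merge}, each input packet contributes $O(k)$ instructions and $O(1+k/B)$ delay. For $n$ cells, this is $O(N/P+k)$ instructions and $O(L+N/(PB))$ delay in expectation. The tree adds $O(k\log P)=O(L)$ to both.

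\medskip\noindent
\emph{Stage 4.} Each worker holds $O(L)$ final packets. A zone has at most $G/k$ of them, and $G/k=O(k\lambda)$ because $N=O(PLk)$. So grouping is cheap.

Applying a packet $\pi$ takes $O(|\pi|)$ instructions, and by Lemma~\ref{lem:follow} it has delay $O(q(\pi))$ on uncontended blocks. Merging never increases the total length or the total value of $q$. Thus, over all zones, the instruction counts sum to $O(N)$ and these delays sum to $O(P(\bar q+L))$. For a single zone the instruction count is $O(G)$, and by Lemma~\ref{lem:merge} the delay is $O((G/k)\lceil k/B\rceil)=O(k\lambda+G/B)$. Since $\lambda G=O(\lambda k+N/P)$, Lemma~\ref{lem:deal} gives an expected instruction count of $O(\bar w+L)$ and an expected delay of $O(\bar q+L)$.

It remains to consider contention in program memory. If $G\ge B$ there is none, as each zone is written by one worker. Suppose $G<B$, and let $N_\beta\le B$ be the number of modified addresses in block $\beta$. Each of them is written exactly once. By Observation~\ref{obs:delay}(b), a zone in $\beta$ adds $O(N_\beta)$ to the delay of its worker. There are $B/G$ zones in $\beta$, so these weights sum to
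\[
O\Big(\sum_\beta N_\beta\,B/G\Big)=O(NB/G)=O(P\lambda B).
\]
Each weight is $O(B)$. By Lemma~\ref{lem:deal}, the added expected delay is $O(\lambda B)=O(\Lambda)$.
\end{proof}

\section{The Analysis of the Runtime System}\label{sec:analysis}

\begin{lemma}\label{lem:rounds}
Every execution has $O(\Ti)$ rounds and at most $P\Ti/2$ steals.
\end{lemma}
\begin{proof}
The \emph{depth} of a node is the number of nodes on a longest path to it from the start of $D$. A node is \emph{ready} if it is unexecuted and all its predecessors have been executed. The least depth of a ready node never decreases.

After the joins in a scheduling phase, every ready node is the next node of a worker or the first node of a queued task. As in~\cite{ABP01}, depths increase strictly from the top of a queue to its bottom, since each fork lies in the left branch of the fork above it. So after a steal round, every ready node of least depth is the next node of some worker. All these nodes are executed in the following round, and the least depth increases. Thus, not counting the last round, there are at most $\Ti$ steal rounds. Each has at most $P/2$ steals.

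Each steal leads to exactly one resumption. So there are at most $4\Ti$ rounds in which $P/8$ or more workers resume. Now consider the $3P/4$ workers that stopped before the halt signal. Each of them is full, or resumes, or is idle after the joins. Hence a round that is not full, and has fewer than $P/8$ resumptions, is a steal round. It follows that at most $5\Ti+1$ rounds are not full.

A full round doubles $k$, and any other round at most halves it. In a full round $k\le L=O(W)$, and $W<2^{\Ti}$. So the number of full rounds exceeds the number of other rounds by $O(\Ti)$.
\end{proof}

We use a subscript $r$ for the quantities of round $r$.

\begin{lemma}\label{lem:amortize}
In every execution, $\sum_r\Lambda_r=O(\Ti\Delta+\sum_r\bar q_r)$.
\end{lemma}
\begin{proof}
Let $k_1=\max\{k_0,B\}$. A round with $k\le k_1$ has $\Lambda\le k_1\log^2(Pk_1)=O(\Delta)$, and Lemma~\ref{lem:rounds} bounds the number of such rounds.

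If $k\ge k_1$, then $\Lambda=L$, and distinct chunks share no block. If such a round is full, at least $P/8$ workers have $q_i\ge L$, and so $\Lambda\le8\bar q$.

Finally, consider the rounds with a given $k>k_1$ that are not full. Each one changes the parameter from $k$ to $k/2$. So they are no more numerous than the full rounds with parameter $k/2\ge k_1$. Their value of $\Lambda$ is at most 8 times that of these full rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:correct} and~\ref{lem:rounds} give the consistency and the number of steals.

In the scheduling phase, prefix sums rank the idle workers and the nonempty queues, and the stolen tasks are passed through a shared array. This phase has $O(1)$ steps, each worker makes $O(1)$ accesses, and each word is written $O(1)$ times. So its delay is $O(B)$, and it is cheap.

By Lemmas~\ref{lem:compute} and~\ref{lem:commit}, conditioned on the history up to the end of its compute phase, round $r$ takes expected time $O(\bar w_r+b\bar q_r+b\Lambda_r)$ and has $O(P(\bar q_r+\Lambda_r))$ expected misses. It suffices to bound the sums of these quantities in every execution. We have $\sum_r\bar w_r\le W/P$. By Lemma~\ref{lem:rounds}, there are at most $S=O(p\Ti)$ fragments, so Lemma~\ref{lem:fragments} gives $\sum_r\bar q_r=O(Q(S)/p+\Ti d)$. Lemma~\ref{lem:amortize} bounds $\sum_r\Lambda_r$, and the theorem follows.
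\end{proof}

Corollary~\ref{cor:main} follows from $Q(S)\le Q+Sm$ and $d\le m\le M/B$.

\subsection{Space Usage}

Let $\Sigma$ be the size of the address range set aside for the program memory and the task queues. The shadows as described occupy $\Theta(p\Sigma)$ words. This can be reduced when the program's data is much larger than a cache.

\begin{theorem}\label{thm:space}
Fix $0<\epsilon<1$. Suppose that the conditions of Theorem~\ref{thm:main} hold, that the runtime is also given $\Sigma$, and that $M\le\Sigma^\epsilon$. Then the bounds of Corollary~\ref{cor:main} can be achieved in $O(\Sigma+p\,\Sigma^{2\epsilon}\log^6(p\Sigma))$ space. The constants, including $c_0$, depend on $\epsilon$.
\end{theorem}
\begin{proof}
Let $\Pi=\Theta(\Sigma^\epsilon+\log^2p)$ be a power of 2, with a sufficiently large implied constant. We do not let $k$ exceed $\Pi$; a full round with $k=\Pi$ leaves $k$ unchanged.

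Store each shadow as a trie of fan-out $\Pi$ and height $O(1/\epsilon)$, whose leaves cover $\Pi$ consecutive addresses. Nodes are taken, on first modification, from pools that are reset in each round. A job lies in one leaf, so a worker uses $O(L)$ nodes. As $\Pi\ge B$, all addresses in a block have the same search path. Thus during a round, each block of addresses maps to $O(1)$ fixed blocks of the trie, which is all that Lemma~\ref{lem:follow} needs. The tables indexed by chunk take $O(\Sigma)$ space. Everything else takes $O(L\Pi)=O(\Pi^2\log^2(P\Pi))$ space per worker. This gives the space bound.

Let $R$ be the number of full rounds with $k=\Pi$. As before, there are $O(\Ti)$ other rounds. Let $\hat Q=P\sum_r\bar q_r$. By Lemma~\ref{lem:fragments}, $\hat Q\le c\,(Q+P(R+\Ti)M/B)$ for a constant $c$. On the other hand, $\hat Q\ge RP\Pi/8$. Taking $\Pi\ge16cM$ gives $cPRM/B\le\hat Q/2$, and hence $\hat Q=O(Q+p\Ti M/B)$. These $R$ rounds have $\Lambda\le8\bar q$, so Lemma~\ref{lem:amortize} still holds, and the bounds follow as before.
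\end{proof}

\section{A Lower Bound for Oblivious Runtimes}\label{sec:lower}

The factor $B$ in $\Delta$ corresponds to the $O(B)$ cost per steal in~\cite{CR11a}. We show that it is needed, up to logarithmic factors, even for a program that only copies an array. The proof uses the adversary's freedom to serve some misses quickly and others slowly.

\begin{theorem}\label{thm:lower}
Let $\cal C$ be the program that copies $p$ words to a block-aligned output array using a balanced tree of forks. Consider a randomized runtime that is told neither the block size nor the miss cost. Suppose it runs $\cal C$ in expected time at most $f$, for every adversary, when both of these equal $1$. Then for any block size $B\le p$ and any $b\ge 1$, some adversary makes its expected time at least $\frac b2\big(\frac B{2f}-1\big)$.
\end{theorem}
\begin{proof}
Choose an input that differs in every word from the initial contents of the output array. Give the runtime the same memory regions on both machines. Consider the lockstep timing, in which every instruction takes exactly one time unit. This timing is legal on both machines, and it produces the same distribution of executions on each. With probability at least $1/2$, it finishes within time $2f$. In that case all $B$ words of the first output block $\beta$ are written, so in some time unit at least $B/(2f)$ processors issue writes to $\beta$.

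The adversary uses lockstep timing until the first such time unit. At most one of these writes is a hit. It completes the others at intervals of $b$. This is legal, because the $j$th of them takes time $jb$ and waits for at least $j-1$ writes. The last is completed after at least $b(B/(2f)-1)$ time.
\end{proof}

\begin{corollary}
For no $\epsilon>0$ can a runtime oblivious to $B$ and $b$ achieve the time bound of Theorem~\ref{thm:main}, or of Corollary~\ref{cor:main}, with $\Delta$ replaced by $B^{1-\epsilon}\log^{O(1)}(pB)$.
\end{corollary}
\begin{proof}
We may assume $\epsilon<1$. For $\cal C$ we have $W,Q(S)=O(p)$, $\Ti=O(\log p)$ and $d=O(1)$. With one-word blocks and unit miss cost, the time bound of Theorem~\ref{thm:main} would give $f=\log^{O(1)}p$. So would that of Corollary~\ref{cor:main}, applied with $M=O(1)$. The lockstep execution does not depend on $M$, which the runtime in these results is not given, so the proof of Theorem~\ref{thm:lower} applies with any cache size on the second machine. Take $B=b=p$ and $M=\Theta(B)$. Either bound would give time $p^{2-\epsilon}\log^{O(1)}p$, while the lower bound is $p^2/\log^{O(1)}p$.
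\end{proof}

\section{Algorithm Runtimes}\label{sec:alg}

By Corollary~\ref{cor:main}, a determinate program with $d\le m$ runs in expected time $O((W+bQ)/p)$ whenever $p\,\Ti(M/B+\Delta)\le Q+W/b$. No analysis of its writes is needed.

For example, consider a parallel loop that performs $Y[a_i]\leftarrow Y[a_i]\oplus v_i$ for $1\le i\le n$, with an arbitrary index sequence. Histograms, priority writes, and the product of a transposed sparse matrix with a vector all have this form. Its expected time is $O((n+bQ)/p+b(M/B+\Delta)\log n)$, where $Q$ is the cost of the sequential execution on the same indices. This holds however often the indices repeat and however they interleave within blocks.

Theorem~\ref{thm:main} gives more when $Q(S)$ can be bounded directly. Consider multiplying $n\times n$ matrices over a semiring, with $n$ a power of 2, in the bit interleaved layout~\cite{FLPR99}. Fork all eight recursive subproducts, and let each scalar product be added to the output by an update. This program declares no temporary matrices, and it has $W=O(n^3)$, $\Ti=O(\log n)$ and $d=O(1)$. Each output word receives $n$ mutually parallel updates.

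\begin{lemma}
If $M/B$ exceeds a sufficiently large constant, this program runs in expected time
\[
O\!\left(\frac{n^3}{p}+\frac{b\,n^3}{pB\sqrt M}+\frac{b\,n^2\log^{1/3}n}{p^{2/3}B}+b\,\Delta\log n\right).
\]
The first two terms dominate if $M\ge B\Delta$ and $p\log n\le n^3/M^{3/2}$.
\end{lemma}
\begin{proof}
We bound $Q(S)$ as in~\cite{FS06,CR11a}. A subproblem of side $t$ touches $O(1+t^2/B)$ blocks, including its stack. For a small constant $\delta$, let $t$ be the largest power of 2 that is at most $\max\{1,\min\{n/S^{1/3},\delta\sqrt M\}\}$. Such a subproblem fits in the ideal cache. Cut the $S$ pieces further at the boundaries of these subproblems. There are $O((n/t)^3)$ subproblems and $O((n/t)^3)$ nodes outside them. Hence
\[
Q(S)=O\big((S+(n/t)^3)(1+t^2/B)\big)=O\!\left(\frac{n^3}{B\sqrt M}+S^{1/3}\frac{n^2}B+S\right).
\]
Substitute $S=O(p\log n)$ in Theorem~\ref{thm:main}.
\end{proof}

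By comparison, the depth $\log^2n$ algorithm analyzed in~\cite{CR11a} stores partial products in temporary arrays, and is shown there to achieve this running time when $M\ge B^2$ and $p(\log^2n+B\log n)\le n^3/M^{3/2}$. With our slightly taller cache, the permitted number of processors is larger by a factor of $B+\log n$.

\end{document}
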